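# Lot Sizing with One Convex Cost Piece: A Dichotomy for Algebraic Overload Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koca, Yaman and Aktürk showed that lot sizing with piecewise concave production costs is polynomially solvable for a fixed number of time-invariant breakpoints, and asked what happens if one piece is convex. We answer this question when the concave pieces are piecewise linear, the holding cost is linear and time-invariant, and the last piece is a period-dependent fixed charge plus a time-invariant convex overload cost $g$. The function $g$ is fixed, analytic and semialgebraic, and both $g$ and $g'$ are unbounded. If the inverse of $g'$ is a polynomial, a dynamic programming algorithm finds the optimal cost to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. For every other such $g$, this task is NP-hard under Turing reductions, even with no positive breakpoint. For rational $\alpha>1$, the cost $y^\alpha$ is therefore tractable if $\alpha\in\{2,3/2,4/3,\ldots\}$ and NP-hard otherwise. In particular, the polynomiality result survives a quadratic piece but not a cubic one, unless P = NP.

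Keywords: lot sizing; piecewise concave production cost; convex overload cost; dynamic programming; NP-hardness.

## 1 Introduction

In a lot-sizing problem, known demands over $n$ periods must be met at minimum production and holding cost. Set-ups and discounts make the production cost concave over some ranges of output. Overtime and congestion make it convex once the regular capacity is exceeded. In this paper, we ask which convex costs can be added to a piecewise concave model without losing polynomial solvability.

The concave side is well understood. Wagner and Whitin (1958) solve the uncapacitated problem, Florian and Klein (1971) treat constant capacities, and Swoveland (1975) describes optimal solutions under piecewise concave costs. For the problem with piecewise concave production costs (LS-PC) and $m$ time-invariant breakpoints, Koca et al. (2014) give an $O(n^{2m+3})$ dynamic programming (DP) algorithm. Ou (2017) obtains $O(n^{m+2}\log n)$ time for piecewise linear costs. Papadopoulos (2026) obtains $O(n^{m+2})$ time, up to an inverse Ackermann factor, for piecewise concave costs.

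These algorithms use the fact that, between two periods with zero stock, at most one production quantity lies off the breakpoints. A strictly convex piece destroys this property. In their conclusion, Koca et al. propose the case of one nonlinear convex piece, which may represent overloading, for further study.

Less is known on the convex side. Without set-up costs, a convex cost gives a convex program (Veinott, 1964). With set-up costs, Florian et al. (1980) prove NP-hardness when the convex functions are part of the input and may differ between periods. Shaw and Wagelmans (1998) give a pseudo-polynomial algorithm for general piecewise linear costs. Kian et al. (2014) study convex costs derived from economic production functions and turn to heuristics when set-up costs are positive. These results do not decide the complexity for one given convex function that is used in every period, and we know of no earlier result that does so for the quadratic or the cubic.

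We give a classification for a class of algebraic overload costs $g$, defined in Section 2, under a linear time-invariant holding cost. The answer depends only on the *supply function* $\varphi=(g')^{-1}$, which gives the overload at which the marginal cost reaches a given price.

* If $\varphi$ is a polynomial, the problem is polynomially solvable to any accuracy given in binary. This holds for any fixed number of time-invariant breakpoints, with time-varying fixed charges and time-varying piecewise linear concave pieces.
* If $\varphi$ is not a polynomial, the same task is NP-hard. This holds even if producing $x>0$ units in period $t$ costs just $f_t+g(x)$.

The second statement is the main result. It covers every polynomial overload cost of degree at least three and the congestion cost $y/(1-y)$. It also shows that tractability is not monotone in the exponent: $y^{3/2}$ and $y^2$ are easy, whereas $y^{7/4}$ is hard.

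The difficulty in proving it is that a reduction cannot write arbitrary numbers into the lot sizes. Between two periods with zero stock, the overloads are forced to equal $\varphi(\lambda+ht)$, where $h$ is the holding cost and $\lambda$ is a single number. Hardness must come from the arithmetic of this sequence. For the cubic cost $y^3/3$ we have $\varphi(\mu)=\sqrt\mu$, and for small $\xi$,

$$\sqrt{k^2+\xi}=k+\frac{\xi}{2k}+O(\xi^2).$$

Thus the lots in the periods $t=k^2$ carry the unit fractions $1/k$ in their low-order digits. We show that every non-polynomial supply function in our class has a term of this kind, and that choosing among such fractions under cumulative demand constraints is NP-hard.

Section 2 defines the problem and describes its optimal solutions. Section 3 gives the DP algorithm, and Section 4 proves the hardness result. Section 5 applies both to specific costs, and Section 6 concludes.

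## 2 Problem definition and properties of optimal solutions

Let $d_t\ge0$ be the demand, $x_t$ the production and $s_t$ the ending stock of period $t$, and write $d_{jt}=\sum_{i=j}^t d_i$. For a unit holding cost $h\ge 0$, the model is

$$\begin{aligned}\min\quad&\sum_{t=1}^n p_t(x_t)+h\sum_{t=1}^n s_t\\ \text{s.t.}\quad&s_{t-1}+x_t=d_t+s_t,\qquad t=1,\ldots,n,\\ &s_0=0,\qquad s,x\ge0.\end{aligned}$$

We call $g:[0,U)\to[0,\infty)$, with $0<U\le\infty$, an *overload function* if it has the following properties.

1. It is continuous, nondecreasing and convex, it is real analytic on $(0,U)$, and $g(0)=0$.
2. It is semialgebraic: its graph is a finite Boolean combination of sets defined by polynomial inequalities with rational coefficients.
3. Both $g(y)$ and $g'(y)$ tend to infinity as $y\to U$.

We set $g(y)=\infty$ for $y\ge U$. The derivative $g'$ is analytic, nondecreasing and nonconstant, so it is strictly increasing. Its inverse $\varphi$ is defined on $(g'(0),\infty)$, where $g'(0)$ denotes the right derivative.

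In the problem LS-PC($g$), there are time-invariant breakpoints $0=b^0<\cdots<b^m$. On $[b^{i-1},b^i]$, the cost in period $t$ is the minimum of a given list of affine functions that are nonnegative there. The lists may depend on $t$, and an empty list means infinite cost. On $[b^m,\infty)$, the cost is

$$f_t+c\,(x-b^m)+g(x-b^m),\qquad f_t,c\ge0.$$

At a positive breakpoint the cheaper of the two adjacent pieces applies, and $p_t(0)=0$. Hence $p_t$ is lower semicontinuous. The function $g$ and the number $m\ge0$ are fixed. All other data are rational and given in binary.

The optimal cost may be irrational. To *solve* the problem therefore means to return a number within $\varepsilon$ of the optimal cost, or to report infeasibility, where the rational $\varepsilon>0$ is part of the binary input. Both of our main theorems concern this task. NP-hardness is meant under polynomial-time Turing reductions.

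We use two standard facts of real algebraic geometry (see Basu et al., 2006).

* **(A1)** For large $\mu$, a semialgebraic function of $\mu$ is the sum of a convergent series in decreasing integer powers of $\mu^{1/q}$, for some positive integer $q$. This Puiseux series has real algebraic coefficients and can be differentiated termwise.
* **(A2)** Consider real numbers defined by formulas with boundedly many variables and boundedly many rational polynomials of bounded degree. Such numbers can be compared, and approximated to $L$ bits, in time polynomial in $L$ and the size of the formulas.

A *regeneration interval* is an interval $[j,l]$ with $s_{j-1}=s_l=0$ and positive stock in periods $j,\ldots,l-1$. Every solution splits into regeneration intervals and a possibly empty *final interval* $[j,n]$, in which $s_{j-1}=0$ and all later stocks are positive. Period $t$ is an *overload period* if $x_t>b^m$. It is *fractional* if $x_t<b^m$ and $x_t$ is not a breakpoint.

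The next theorem combines the exchange arguments of Swoveland (1975) and Koca et al. (2014) with the usual equalization of marginal costs.

**Theorem 2.1** *Every feasible instance has an optimal solution with the following properties.*

*(i) In the final interval, every production quantity is a breakpoint.*

*(ii) Each regeneration interval contains at most one fractional period.*

*(iii) For each regeneration interval there is a number $\lambda$ such that all its overload periods satisfy $\lambda+ht>g'(0)$ and $x_t=b^m+\varphi(\lambda+ht)$. If the interval has a fractional period $u$, we may take $\lambda=c'-c-hu$, where $c'$ is the slope of a listed affine function that attains $p_u(x_u)$.*

**Proof.** Any quantity above $\max\{b^m,d_{1n}\}$ can be lowered to this value without losing feasibility or raising the cost. By lower semicontinuity, an optimal solution exists. Choose one that minimizes $\sum_t s_t$.

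In the final interval, an overload quantity can be decreased slightly at no extra cost. A fractional quantity there can be changed slightly in both directions. The cost is concave in this change and minimal at zero, so it is constant, and again a decrease is free. In both cases the total stock falls. This proves (i).

If a regeneration interval has two fractional periods, a small amount can be moved between them in either direction. By the same concavity argument, moving it to the later period is free and lowers the total stock. This proves (ii).

For (iii), if there is a fractional period $u$, replace $p_u$ by the affine function in the statement. This function is at least $p_u$ near $x_u$ and equals it at $x_u$, so the solution remains locally optimal. The total holding cost is $h\sum_t(n+1-t)x_t$ plus a constant. Small transfers between fractional or overload periods of the interval are feasible in both directions. Hence the marginal production cost minus $ht$ takes a common value $c+\lambda$ in all these periods. This gives $g'(x_t-b^m)=\lambda+ht$ and $c'-hu=c+\lambda$. $\square$

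## 3 Dynamic programming algorithm

In this section, $\varphi$ is a polynomial of degree $\nu\ge1$ on its domain. Its coefficients are algebraic, by interpolation at rational points. The function $g(\varphi(\mu))$ has derivative $\mu\varphi'(\mu)$, so it is also a polynomial with algebraic coefficients on this domain.

As in Koca et al. (2014), a vector $\tau\in\mathbb Z_+^m$ counts how often each positive breakpoint is produced. Let $e_i$ be the $i$th unit vector and let $e_0=0$. We also record $\sigma=(\sigma_0,\ldots,\sigma_\nu)$, the sum of the vectors $v_t=(1,t,\ldots,t^\nu)$ over the overload periods.

Suppose that every overload period $t$ produces $b^m+\varphi(\lambda+ht)$. By Taylor's formula, the periods counted by $\tau$ and $\sigma$ produce a total of

$$P(\tau,\sigma,\lambda)=\sum_{i=1}^m\tau_ib^i+\sigma_0b^m+\sum_{i=0}^{\nu}\frac{h^i\varphi^{(i)}(\lambda)}{i!}\,\sigma_i .$$

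A *state* is a pair $(\tau,\sigma)$ of nonnegative integer vectors with $\tau_i\le n$ and $\sigma_i\le n^{i+1}$. There are $O(n^{m+(\nu+1)(\nu+2)/2})$ states.

### 3.1 Intervals without a fractional period

Fix $[j,l]$ and $\lambda$. Allow period $t$ to produce a breakpoint quantity or, if $\lambda+ht>g'(0)$, the quantity $b^m+\varphi(\lambda+ht)$. Let $F(t,\tau,\sigma)$ be the least cost of periods $j,\ldots,t$ when we start without stock and reach state $(\tau,\sigma)$.

Set $F(j-1,0,0)=0$. All other values at time $j-1$, and all values outside the state set, are infinite. For $t\ge j$, the stock is $s=P(\tau,\sigma,\lambda)-d_{jt}$. If $s<0$, then $F(t,\tau,\sigma)=\infty$. Otherwise,

$$\begin{aligned}F(t,\tau,\sigma)=hs+\min\Big\{&\min_{0\le i\le m}\big[F(t-1,\tau-e_i,\sigma)+p_t(b^i)\big],\\ &F(t-1,\tau,\sigma-v_t)+p_t\big(b^m+\varphi(\lambda+ht)\big)\Big\},\end{aligned}\tag{1}$$

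where the last term is present only if $\lambda+ht>g'(0)$. At $t=l$, we accept the states with $s=0$. If $l=n$, we also accept those with $s>0$.

We run (1) for $\lambda=0$, which covers the intervals without overload periods. We also run it for every real root $\lambda$ of $P(\tau,\sigma,\lambda)=d_{jl}$, for every state with $\sigma_0\ge1$. Each of these equations has degree exactly $\nu$ in $\lambda$, so it has at most $\nu$ roots.

### 3.2 Intervals with a fractional period

Here we enumerate the fractional period $u\in[j,l]$, one of its listed affine functions, and the final state $(\tau^*,\sigma^*)$. If the affine function has slope $c'$, Theorem 2.1 determines

$$\lambda=c'-c-hu,\qquad x_u=d_{jl}-P(\tau^*,\sigma^*,\lambda).$$

We discard the choice unless $x_u$ lies in the piece to which the affine function belongs. Otherwise, we run (1) with two changes. Period $u$ produces $x_u$, is charged by the chosen affine function and leaves the state unchanged. Also, $x_u$ is added to $s$ for all $t\ge u$. We accept the value $F(l,\tau^*,\sigma^*)$.

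### 3.3 Time complexity

**Theorem 3.1** *Let $g$ be a fixed overload function whose supply function is a polynomial. For every fixed $m$, LS-PC($g$) can be solved in time polynomial in the input size and $\log(1/\varepsilon)$. If $g$ is a quadratic with rational coefficients, an exact optimal solution can be found in polynomial time.*

**Proof.** Give the arc $(j,l+1)$ the least value accepted for $[j,l]$ in Sections 3.1 and 3.2. Every path from $1$ to $n+1$ of finite length yields a feasible plan whose cost is at most that length. Conversely, each interval of the solution in Theorem 2.1 occurs, with its true cost, in one of the runs. The shortest path length is therefore the optimal cost.

If $n_A$ affine functions are listed in total, all runs together take

$$O\big((1+n_A)\,n^{2m+(\nu+1)(\nu+2)+3}\big)$$

arithmetic operations and comparisons. Within one run, each number is a polynomial of bounded degree in $\lambda$ and a fixed set of algebraic constants, with rational coefficients of polynomial size. By (A2), each run can be carried out exactly in polynomial time. We round the accepted values to within $\varepsilon/n$ before computing the shortest path.

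For a rational quadratic, $\nu=1$ and all numbers are rational, so no rounding is needed. $\square$

## 4 NP-hardness for all other overload functions

We first establish a hard selection problem for unit fractions. We then find such fractions in the values of $\varphi$, and finally construct the lot-sizing instances.

### 4.1 Selecting unit fractions

We start from a covering problem of the kind studied by Arkin et al. (2015), and include a proof for the form that we need. An instance of INTERVAL CHOICE consists of points at even positive integers and $M$ pairs of intervals with odd positive endpoints. In each pair, the second interval is a translate of the first to the right. The question is whether all points can be covered by choosing one interval from each pair.

**Lemma 4.1** *INTERVAL CHOICE is NP-hard, even when the coordinates are given in unary.*

**Proof.** Take a Boolean formula in conjunctive normal form. Give all literals pairwise disjoint intervals of equal length, and pair the intervals of the two literals of each variable. Inside the interval of a literal, place one point for each of its occurrences. To the right of all these intervals, place one point for each clause. For an occurrence with point $y$ in a clause with point $y'$, add the pair $[y-1,y+1]$, $[y'-1,y'+1]$.

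Given a satisfying assignment, choose the intervals of the true literals. Let occurrences of true literals cover their clause points, and let the other occurrences cover their own points. This covers everything.

Conversely, given a cover, make the literals with chosen intervals true. Each clause point is covered by the pair of some occurrence. The point of that occurrence must then be covered by the interval of its literal, so this literal is true. $\square$

Fix an integer $r\ge1$. For $z=(z_0,\ldots,z_{r+1})$ and $I\subseteq\{1,\ldots,r+1\}$, write $z(I)=z_0+\sum_{i\in I}z_i$. The "if" part of the next lemma is the classical identity behind Prouhet's equal sums of powers (see Wright, 1959).

**Lemma 4.2** *For any number $X$, the polynomial $\sum_I\delta_I(X-z(I))^r$ in $z$ is identically zero if and only if $\delta$ is a multiple of the parity vector $((-1)^{|I|})_I$.*

**Proof.** Expand in the variables $X-z_0,z_1,\ldots,z_{r+1}$. Consider a monomial of degree $r$, and let $T$ be the set of indices $i\ge1$ for which it contains $z_i$. Its coefficient is a nonzero constant times $\sum_{I\supseteq T}\delta_I$. The sets $T$ that occur are exactly the proper subsets of $\{1,\ldots,r+1\}$.

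By downward induction on $|T|$, the equations $\sum_{I\supseteq T}\delta_I=0$ determine $\delta$ from its entry at the full set. The parity vector satisfies these equations, so it spans their solution space. $\square$

An instance of the problem UF($r$) consists of:

* a set $\mathcal K$ of $N$ positive integers, given in unary, with $\max\mathcal K\le(1+N^{-2})\min\mathcal K$;
* a rational number $R$, given in binary;
* a nonempty list of pairs $(\theta_y,N_y)$ of positive integers with $N_y\le N$.

The question is whether some $S\subseteq\mathcal K$ satisfies

$$\sum_{k\in S}k^{-r}=R\qquad\text{and}\qquad|S\cap[1,\theta_y]|\ge N_y\ \text{ for all }y.\tag{2}$$

Our proof separates equations by means of distinct prime denominators. Wojtczak (2018) uses this device for subset sum with arbitrary rational weights. Here the weights must be reciprocal $r$th powers of distinct, nearly equal integers.

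**Lemma 4.3** *UF($r$) is NP-hard for every fixed $r\ge1$.*

**Proof.** Take an instance of INTERVAL CHOICE, where we may assume that $M$ is large. Let $\kappa=2^{r+1}$, $N=\kappa M$ and $\chi=r3^\kappa$. Multiply all coordinates by $3\chi+1$, and let $L_0$ be the largest resulting coordinate. Set

$$L=(r+2)(L_0+\chi),\qquad X=L+(L+1)N^2,\qquad Y=2X^{\kappa+1}.$$

*Positions.* Let $\Psi(z)$ be the product of the polynomials in Lemma 4.2 over all $\delta\in\{0,\pm1\}^\kappa$ that are not multiples of the parity vector. It is nonzero and has degree at most $\chi$. It therefore cannot vanish on a whole grid with $\chi+1$ values in each coordinate.

If pair $j$ consists of $[a,a+\ell]$ and $[a+s,a+s+\ell]$, choose

$$z^j\in(a,\ell,s,L_0,\ldots,L_0)+\{0,\ldots,\chi\}^{r+2}\quad\text{with}\quad\Psi(z^j)\ne0.$$

The positions $z^j(I)$ lie in $[1,L]$. They are distinct for fixed $j$, because differences of two unit vectors are among the vectors $\delta$.

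The positions for $I=\emptyset,\{1\}$ represent the left and right endpoints of the first interval. Those for $I=\{2\},\{1,2\}$ represent the left and right endpoints of the second. Each is within $3\chi$ of the endpoint it represents, and hence lies strictly on the same side of every point. All other positions lie to the right of all points.

*Integers.* By Chebyshev's estimates, $(Y,2Y]$ contains $\Omega(Y/\log Y)$ primes. Choose distinct primes $\pi_1,\ldots,\pi_M$ there. Put $w_{jI}=X-z^j(I)$, and let $Z_j$ be the least multiple of $\pi_j\prod_Iw_{jI}$ that is at least $Y^2$. Since $\pi_j\prod_Iw_{jI}\le2YX^\kappa=Y^2/X$, we have

$$Y^2\le Z_j<(1+1/X)\,Y^2.\tag{3}$$

Let $\mathcal K$ consist of the integers $k_{jI}=Z_j/w_{jI}$. The number $Z_j$ is $\pi_j$ times a product of integers that are at most $Y$. Hence $\pi_j$ divides every $k_{jI}$ and no $Z_{j'}$ with $j'\ne j$. It follows that the $N$ integers are distinct. They are polynomially bounded, and by (3) the ratio of any two is at most $(X+1)/(X-L)=1+N^{-2}$.

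*The equation.* Let $R=\sum_j\sum_{|I|\text{ even}}k_{jI}^{-r}$. Given $S\subseteq\mathcal K$, put $\delta_{jI}=\mathbf 1[k_{jI}\in S]-\mathbf 1[|I|\text{ even}]$. Then

$$\sum_{k\in S}k^{-r}-R=\sum_j\frac{T_j}{Z_j^r},\qquad T_j=\sum_I\delta_{jI}w_{jI}^r .$$

If this sum is zero, clearing denominators shows that $\pi_j$ divides $T_j$. As $|T_j|\le\kappa X^r<\pi_j$, every $T_j$ is zero. By the choice of $z^j$, each $\delta_j$ is then a multiple of the parity vector.

Together with Lemma 4.2, this shows that the equation in (2) holds exactly when, for each $j$, the set $\{I:k_{jI}\in S\}$ is the family of all even sets or the family of all odd sets. We read "even" as choosing the first interval of pair $j$ and "odd" as choosing the second. Then $S$ contains exactly one endpoint of each interval: the left one if the interval is chosen, and the right one otherwise.

*The inequalities.* For a point $y$, let $\theta_y=\lfloor Y^2/(X-y)\rfloor$. If $z^j(I)<y$, then (3) gives

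$$k_{jI}<\frac{(1+1/X)Y^2}{X-y+1}\le\frac{Y^2}{X-y}.$$

If $z^j(I)>y$, then $k_{jI}>Y^2/(X-y)$. Thus $k_{jI}\le\theta_y$ if and only if $z^j(I)<y$.

Let $N_y-1$ be the number of the $2M$ intervals that lie entirely to the left of $y$, so that $N_y\le2M+1\le N$. If $S$ satisfies the equation, then $|S\cap[1,\theta_y]|$ equals $N_y-1$ plus the number of chosen intervals that contain $y$. Hence (2) has a solution if and only if a cover exists. $\square$

### 4.2 Unit fractions in the lot sizes

From now on, $\varphi$ is not a polynomial. Fix a rational $b\ge0$, which will be the last breakpoint, and let $\psi=b+\varphi$. Constants in $O$, $\Omega$ and $\Theta$ depend only on $g$ and $b$.

**Lemma 4.4** *There are positive integers $q,A,r$, an integer $J\ge0$, integers $\eta_0>\cdots>\eta_J$, integers $r_0,\ldots,r_{J-1}\ge0$ and $r_J=-r$, and nonzero real algebraic numbers $a_0,\ldots,a_J$ such that*

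$$\psi\big(\Gamma^A(k^q+1/\Gamma)\big)=\sum_{i=0}^Ja_i\Gamma^{\eta_i}k^{r_i}+O\big(k^{O(1)}\Gamma^{\eta_J-1}\big)\tag{4}$$

*for all integers $k\ge1$ and all $\Gamma$ above a constant. Moreover, there is a rational $\gamma\ge\eta_J/A$ such that $\psi'(\mu)=\Theta(\mu^{\gamma-1})$ and $\psi(\mu)=\Omega(\mu^\gamma)$ as $\mu\to\infty$.*

**Proof.** Expand $\psi$ as in (A1). Suppose that only nonnegative integer exponents occur. Then $\varphi$ agrees with a polynomial $\tilde\varphi$ for large $\mu$. The identity $\tilde\varphi(g'(y))=y$ holds for $y$ near $U$ and, by analyticity, on all of $(0,U)$. Thus $\varphi=\tilde\varphi$, a contradiction.

Let $\beta$ be the largest exponent that occurs and is not a nonnegative integer. Let $\mathcal E$ be the finite set of larger exponents that occur, all of which are nonnegative integers. Then $\psi(\mu)$ is a combination, with nonzero coefficients, of $\mu^\beta$ and the $\mu^e$ with $e\in\mathcal E$, plus $O(\mu^{\beta-1/q})$.

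Let $j_0$ be the least nonnegative integer greater than $\beta$, and put $r=q(j_0-\beta)$. Choose a multiple $A$ of $q$ such that $A/q$ exceeds $j_0$ and every member of $\mathcal E$. For $\mu=\Gamma^A(k^q+1/\Gamma)$, we have

$$\mu^e=\sum_{j=0}^e\binom ej\Gamma^{Ae-j}k^{q(e-j)},\qquad\mu^\beta=\sum_{j=0}^{j_0}\binom\beta j\Gamma^{A\beta-j}k^{q(\beta-j)}+O(\Gamma^{A\beta-j_0-1}).$$

None of these binomial coefficients is zero, because $\beta$ is not a nonnegative integer. The numbers $Ae$ and $A\beta$ are distinct multiples of $A/q$. So the exponents of $\Gamma$ in all these sums are distinct integers, and the smallest is $\eta_J=A\beta-j_0$. In that term the exponent of $k$ is $-r$, and in all other terms it is a nonnegative integer. Finally, $\mu^{\beta-1/q}=O(k^{O(1)}\Gamma^{\eta_J-1})$, since $A/q\ge j_0+1$. This proves (4).

Let $\gamma$ be the largest nonzero exponent in the series. Then $\gamma\ge\beta\ge\eta_J/A$. Since $\psi$ is increasing, termwise differentiation gives the estimate for $\psi'$. The estimate for $\psi$ follows from the leading term if $\gamma>0$, and from the fact that $\psi$ is positive and increasing if $\gamma<0$. $\square$

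### 4.3 The reduction

Let $G(x)=g(\max\{x-b,0\})$. A cost of $f_t+G(x)$ for $x>0$ is a special case of our model, with $c=0$, $b^m=b$ and the constant cost $f_t$ on every concave piece. The choice $b=0$ corresponds to $m=0$.

**Theorem 4.5** *Let $g$ be a fixed overload function whose supply function is not a polynomial. Then LS-PC($g$) is NP-hard. This holds for any fixed breakpoints, even if $p_t(x)=f_t+G(x)$ for all $t$ and all $x>0$.*

**Proof.** We reduce from UF($r$), with $r$ as in Lemma 4.4. We may assume that $N$ exceeds a suitable constant and that $\theta_y\le\max\mathcal K$. We may also assume that $0\le R\le N$ and that $R\prod_{k\in\mathcal K}k^r$ is an integer, since otherwise the answer is no. Set

$$n=1+(\max\mathcal K)^q,\qquad B=n\prod_{k\in\mathcal K}k,\qquad H=B^C,\qquad\Gamma=H^3,$$

$$h=\Gamma^A,\qquad\mu_t=h\,(t+1/\Gamma),\qquad x_t^*=\psi(\mu_t),\qquad\Delta=\Gamma^{\eta_J}/H.$$

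Here $C$ is an integer constant, large enough for the finitely many estimates below. No implied constant depends on $C$. Call period $t$ *open* if $t=k^q$ for some $k\in\mathcal K$.

*Step 1. Candidates for the total demand.* For $S\subseteq\mathcal K$, let $x^*(S)=\sum_{k\in S}x^*_{k^q}$ and $\omega_i(S)=\sum_{k\in S}k^{r_i}$. By (4),

$$\Big|x^*(S)-\sum_{i=0}^Ja_i\Gamma^{\eta_i}\omega_i(S)\Big|\le B^{O(1)}\Gamma^{\eta_J-1}.$$

Enumerate all vectors $\omega$ with $\omega_J=R$ and with integer entries $0\le\omega_i\le\omega_i(\mathcal K)$ for $i<J$. There are $n^{O(1)}$ of them. For each, compute a rational $D$ within $\Gamma^{\eta_J-1}$ of $\sum_ia_i\Gamma^{\eta_i}\omega_i$. The resulting list $\mathcal D$ satisfies

$$\omega_J(S)=R\ \Longrightarrow\ |x^*(S)-D|\le\Delta/H\ \text{ for some }D\in\mathcal D,\tag{5}$$

$$\omega_J(S)\ne R\ \Longrightarrow\ |x^*(S)-D|>(N+1)\Delta\ \text{ for all }D\in\mathcal D.\tag{6}$$

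For (5), take $\omega=\omega(S)$ and note that $\Gamma^{\eta_J-1}=\Delta/H^2$. For (6), let $D$ come from $\omega$, and let $i$ be the first index with $\omega_i(S)\ne\omega_i$. This difference has absolute value at least $B^{-r}$, and every later difference has absolute value at most $B^{O(1)}$. Therefore

$$|x^*(S)-D|\ge\Gamma^{\eta_i}\Big(\frac{|a_i|}{B^r}-\frac{B^{O(1)}}{\Gamma}\Big)\ge\frac{|a_i|\,\Gamma^{\eta_J}}{2B^r}>(N+1)\Delta.$$

*Step 2. The cost of deviating from $x_t^*$.* The function $G$ is convex and $G'(x_t^*)=\mu_t$. Hence

$$E_t(x)=G(x)-G(x_t^*)-\mu_t(x-x_t^*)$$

is convex, nonnegative and zero at $x_t^*$.

Let $\bar\mu$ be the least $\mu_t$ over the open periods. Every open period has $\bar\mu\le\mu_t\le(1+N^{-2})^q\bar\mu$. Since $\eta_J\le A\gamma$ and $1\le\bar\mu/h\le n$, we also have

$$\Delta\le h^\gamma/H\le B^{O(1)}\bar\mu^\gamma/H\le\bar\mu^\gamma/N^2.\tag{7}$$

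On $[\bar\mu/2,2\bar\mu]$, we have $\psi'=\Theta(\bar\mu^{\gamma-1})$. Thus the *window* $[x_t^*-\Delta,x_t^*+\Delta]$ of each open period lies within $O(\bar\mu^\gamma/N^2)$ of $\psi(\bar\mu)$. As $N$ is large, this has two consequences.

First, choose a rational $Q$ between $(1-\frac1{2N})\psi(\bar\mu)$ and $(1-\frac1{3N})\psi(\bar\mu)$. Since $\psi(\bar\mu)=\Omega(\bar\mu^\gamma)$,

$$\text{every window is contained in }[Q,(1+1/N)Q].\tag{8}$$

Second, every window lies in $\psi([\bar\mu/2,2\bar\mu])$. There, $G''(\psi(\mu))=1/\psi'(\mu)=\Theta(\bar\mu^{1-\gamma})$. On the window of an open period, it follows that $E_t(x)=\Theta(\bar\mu^{1-\gamma}(x-x_t^*)^2)$.

Choose a rational $\varepsilon=\Theta(\bar\mu^{1-\gamma}\Delta^2)$ with a sufficiently small constant factor. By the convexity of $E_t$ and by (7), every open period satisfies

$$E_t(x)\ge5\varepsilon\ \text{ if }|x-x_t^*|\ge\Delta,\qquad\text{and}\qquad\bar\mu\Delta\ge5\varepsilon.\tag{9}$$

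Since $H$ is large, it also satisfies

$$E_t(x)\le\varepsilon\ \text{ if }|x-x_t^*|\le\Delta/H.\tag{10}$$

*Step 3. The instances.* Let $\Phi_t=\mu_tx_t^*-G(x_t^*)=E_t(0)\ge0$. In an open period, choose a rational set-up cost $f_t\in[\Phi_t,\Phi_t+\varepsilon/N]$. In any other period, choose a rational $f_t\in[\Phi_t+5\varepsilon,\Phi_t+6\varepsilon]$.

For each $D\in\mathcal D$, define an instance by the cumulative demands

$$d_{1t}=\max\big(\{0\}\cup\{N_yQ:\theta_y^q\le t\}\big)\quad(t<n),\qquad d_{1n}=D.$$

Discard the instance if $D<d_{1,n-1}$. The horizon $n$ is polynomial because $\mathcal K$ is given in unary, and $B$ has polynomially many bits. By (A2), all instances and $\varepsilon$ can be constructed in polynomial time.

Since $h=\mu_{t+1}-\mu_t$, summation by parts gives $h\sum_ts_t=\mu_{n+1}s_n-\sum_t\mu_t(x_t-d_t)$. With the rational constant $K_D=\sum_t\mu_td_t$, the cost of any feasible plan is therefore

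$$K_D+\mu_{n+1}s_n+\sum_{t:\,x_t>0}\big[(f_t-\Phi_t)+E_t(x_t)\big].\tag{11}$$

All terms after $K_D$ are nonnegative.

*Step 4. Correctness.* Suppose that $S$ satisfies (2). Then $S$ is nonempty. Take $D$ from (5) and produce $x_t^*$ in the periods $t=k^q$ with $k\in S$. Adjust one lot by at most $\Delta/H$ so that the total is $D$.

By (8), at least $N_yQ$ units are produced by period $\theta_y^q$, for every $y$. Hence this instance is not discarded, the plan is feasible, and $s_n=0$. By (10) and (11), its cost is at most $K_D+2\varepsilon$.

Conversely, suppose that some instance has a feasible plan of cost less than $K_D+5\varepsilon$. By (9) and (11), the plan produces only in open periods, every lot lies in its window, and $s_n<\Delta$. Let $S=\{k\in\mathcal K:x_{k^q}>0\}$. Total production is $D+s_n$, so $|x^*(S)-D|\le(N+1)\Delta$. By (6), $\sum_{k\in S}k^{-r}=R$.

If $|S\cap[1,\theta_y]|\le N_y-1$ for some $y$, then by (8) the production up to period $\theta_y^q$ is at most

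$$(N_y-1)(1+1/N)Q<N_yQ,$$

which contradicts feasibility. Thus $S$ satisfies (2).

It follows that (2) has a solution if and only if solving the instances to accuracy $\varepsilon$ returns a value of at most $K_D+3\varepsilon$ for some $D$. $\square$

## 5 Special cases

The classification is already visible in the uncapacitated model with a set-up cost and a single power.

**Corollary 5.1** *Fix a rational $\alpha>0$. Let $p_t(0)=0$, $p_t(x)=f_t+x^\alpha$ for $x>0$, and $h=1$. In the sense of Section 2, this problem is polynomially solvable if $\alpha\le1$ or if $\alpha=1+1/\nu$ for a positive integer $\nu$. It is NP-hard for every other rational $\alpha$.*

**Proof.** For $\alpha\le1$ the costs are concave, and the classical zero-inventory recursion applies. For $\alpha>1$, we have $\varphi(\mu)=(\mu/\alpha)^\beta$ with $\beta=1/(\alpha-1)$. This is a polynomial exactly when $\beta$ is an integer, so Theorems 3.1 and 4.5 apply with $m=0$.

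It remains to obtain $h=1$ in the hard instances. The number $\rho=h^\beta=\Gamma^{A\beta}$ is an integer, and $\rho^\alpha=h\rho$. Measure quantities in units of $\rho$, and divide all costs and $\varepsilon$ by $h\rho$. The power term and the holding cost then both have coefficient one. $\square$

**Corollary 5.2** *LS-PC($g$) is NP-hard if the overload function $g$ is a polynomial of degree at least three, if $U$ is finite, or if $g(y)=y^2+y^{3/2}$.*

**Proof.** In the first two cases, $\varphi$ is nonconstant and $\varphi(\mu)=o(\mu)$, so it is not a polynomial. In the third case, $\varphi$ grows linearly. If it were a polynomial it would be affine, and so would $g'$, which is false. $\square$

The second case includes the congestion cost $y/(1-y)$. The third shows that the sum of two tractable overload costs can be hard.

Finally, the time invariance of $h$ cannot be dropped from Theorem 3.1 unless P = NP, as a routine reduction from SUBSET SUM shows. Given positive integers $a_1\le\cdots\le a_n$ and a target $D$, take $m=c=0$, $g(y)=y^2/2$ and $f_t=a_t^2/2$. Place a single demand $D$ in period $n$. Let the holding cost be $a_{t+1}-a_t$ in period $t<n$ and zero in period $n$. A feasible plan then costs

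$$a_nD+a_ns_n+\tfrac12\sum_{t:\,x_t>0}(x_t-a_t)^2.$$

The optimum is $a_nD$ if some subset sums to $D$. Otherwise $s_n+\sum_{t:\,x_t>0}|x_t-a_t|\ge1$, and the optimum exceeds $a_nD$ by at least $1/(2(n+1)^2)$.

## 6 Conclusion

We determined how far the polynomiality result of Koca et al. (2014) extends to an algebraic overload cost, for piecewise linear concave pieces and a linear time-invariant holding cost. If the supply function is a polynomial, a few power sums of the overload periods determine total production, and the counting approach of their DP can be extended. For every other overload function in our class, no polynomial algorithm exists unless P = NP.

The hard instances use large numbers, fine accuracy and time-varying set-up costs, so they do not rule out approximation schemes with a relative error guarantee. The classification does not cover irrational exponents or convex pieces with bounded marginal cost. We also do not know whether the exponent of $n$ in Theorem 3.1 must grow with the degree of the supply function.
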